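\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rC}{\mathrm{C}}

\begin{document}
\title[The choice of order in partial minimization]{The choice of order in partial minimization of ill-conditioned convex functions}
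\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a smooth strongly convex function of $d\ge2$ blocks of variables, and let $\kappa$ be the ratio of its block smoothness constant to its strong convexity constant. We minimize $f$ exactly in one block at a time. A deterministic rule selects the block, different from the previous one, after inspecting at most $q\le d$ partial gradients. Assume that the blocks have a common size $m\ge5$ and that $\kappa\ge C_0d^{10+36/(m-4)}$. We show that the best such rule needs $\Theta(d^3q^{-2}\kappa\log(1/\varepsilon))$ steps in the worst case to reach relative accuracy $\varepsilon$. Thus in this range no order fixed in advance improves on the cyclic order by more than a constant factor, and every such order loses a factor of order $d^2$ against the greedy and the random choices. Among deterministic rules the greedy rule is optimal, up to a constant, both in the number of minimizations and in the number of partial gradients. Quadratic functions behave differently. For any given block sizes with sum $n$, there is one periodic order which matches the guarantee of the greedy and random choices, up to a constant, on all quadratic functions when $\kappa\ge n^2\log n$. The same order has this rate locally in the scaling of positive tensors.
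\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Let $\R^n=\R^{m_1}\times\cdots\times\R^{m_d}$, where $d\ge 2$. We call the factors \emph{blocks} and index them by $[d]=\{1,\ldots,d\}$. For $f\in\rC^2(\R^n)$ denote by $\nabla_jf$ the gradient in the variables of block $j$, by $H(f)$ the Hessian, and by $H_{jj}(f)$ its $j$-th diagonal block. Let $\cF(\kappa)$ be the set of all $f$ such that
\begin{equation}\label{class}
H(f)(\x)\succeq\alpha I,\qquad H_{jj}(f)(\x)\preceq\beta I\qquad(\x\in\R^n,\ j\in[d])
\end{equation}
for some $0<\alpha\le\beta\le\kappa\alpha$. Such a function has a unique minimum point $\x^\star$, and we set $f^\star=f(\x^\star)$. We study all algorithms of the following form.

\medskip
\noindent$\qquad$\textbf{Algorithm}
\begin{itemize}
\item[] Start from $\x_0\in\R^n$.
\item[] for $t:=0,1,2,\ldots$
\item[] $\quad$ \emph{inspect} $q_t\ge1$ distinct blocks $j$ in turn, receiving $\nabla_jf(\x_t)$
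\item[] $\quad$ select an inspected block $j_t$, with $j_t\ne j_{t-1}$ if $t\ge1$
\item[] $\quad$ obtain $\x_{t+1}$ from $\x_t$ by minimizing $f$ over block $j_t$
\item[] end
\end{itemize}
\medskip

A \emph{deterministic rule} decides which block to inspect next, when to stop inspecting, and which block to select. Its decisions may be arbitrary functions of the parameters of the problem, the points $\x_0,\ldots,\x_t$, the values of $f$ at these points, and all the answers received so far. Minimizing twice in a row over one block does not change the point. We exclude this because it would let a rule spread the inspections of one point over several steps. A rule is \emph{blind} if $q_t=1$ for all $t$. Every order of the blocks that is fixed in advance, periodic or not, gives a blind rule once its immediate repetitions are deleted. For $0<\varepsilon\le1/2$ we say that $\x_t$ has \emph{accuracy} $\varepsilon$ if $f(\x_t)-f^\star\le\varepsilon(f(\x_0)-f^\star)$.

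For $d=2$ there is nothing to choose after the first step. For $d\ge3$ Friedland \cite{Fri19} proposed, with a view to tensor scaling, to inspect all blocks and select one with the largest partial gradient. This is the greedy, or Gauss--Southwell, rule. It reaches accuracy $\varepsilon$ in $O(d\kappa\log(1/\varepsilon))$ steps, see also \cite{Nes12,NSLFK15}. A uniformly random choice has the same guarantee in expectation \cite{LL10,Nes12}. The guarantee for the cyclic order is $O(d^3\kappa\log(1/\varepsilon))$ steps. Bounds of this kind are in \cite{BT13,HWRL17}.

Sun and Ye \cite{SY21} showed that the cyclic order does lose the factor $d^2$, already for quadratic functions with $d=n$. They asked whether a deterministic method can match the random one. The same loss was found for symmetrized sweeps in \cite{XXS21}. Random permutations are studied in \cite{LW19,RP26}, and reorderings adapted to a given matrix in \cite{OZ17}. The lower bounds of \cite{SY21,XXS21} concern particular orders. They leave open whether a well designed order, or a rule that learns from the past iterates, can replace the greedy choice.

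Our main result, Theorem \ref{lower}, answers this question for blocks of size at least $5$ and large $\kappa$. There are absolute constants $C_0,C_1$ with the following property. Assume that
\begin{equation}\label{range}
m_1=\cdots=m_d=m\ge5,\qquad \kappa\ge C_0\,d^{\,10+36/(m-4)}.
\end{equation}
Then for every deterministic rule and every $N$ there is $f\in\cF(\kappa)$ such that
\begin{equation}\label{main}
f(\x_t)-f^\star\ge\exp\Big(-\frac{C_1}{d^3\kappa}\sum_{s<t}q_s^2\Big)\,(f(\x_0)-f^\star)>0\qquad(t\le N).
\end{equation}
For rules with at most $q$ inspections per step a simple rule attains this rate, up to the value of $C_1$. So under \eqref{range} the optimal number of steps is
\[
\Theta\big(d^3q^{-2}\kappa\log(1/\varepsilon)\big),\qquad 1\le q\le d.
\]
At $q=1$ this says that the cyclic order is already optimal among blind rules. At $q=d$ it says that the algorithm of \cite{Fri19} is optimal. That algorithm remains optimal among deterministic rules when every partial gradient is charged, although it computes $d$ of them per step.

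The hard functions cannot be quadratic. Theorem \ref{universal} shows that for given block sizes there is one periodic order which reaches accuracy $\varepsilon$ in
\[
O\big((d\kappa+dn^2\log n)\log(1/\varepsilon)\big)
\]
steps for every quadratic $f\in\cF(\kappa)$. This includes the Gauss--Seidel method, $d=n$. Hence in the quadratic setting of \cite{SY21} a fixed order matches the random one when $\kappa\ge n^2\log n$. This order is obtained by the probabilistic method.

The proof of \eqref{main} uses a resisting oracle \cite{NY83}. The idea of hiding the useful information in the components that a deterministic method does not query appears in the lower bound of Woodworth and Srebro for finite sums \cite{WS16}. In our setting the gradient must move from block to block as the rule proceeds. By Lemma \ref{change}, each change of the gradient is paid for by a decrease of $f$. The price is quadratic in the largest change in a single block, so it is cheapest to change many blocks at once, and slowly. We therefore let the gradient in a block fade gradually before the block is inspected. This requires knowledge of the future, which we have, because the fading values are never shown to the rule and can be filled in afterwards. The difficulty is to realize such gradients by one convex function. For this we use $m-1$ coordinates of each block as a label, which changes whenever the block moves. The labels create enough slack in the convexity inequalities that only consecutive iterates impose a real constraint.

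The lower bound has some limits. It does not cover blocks of size less than $5$, nor methods that extrapolate between minimizations, such as \cite{GDTG19}. Its functions do not come from tensor scaling. We make no attempt to optimize $C_0$, $C_1$ or the exponent in \eqref{range}.

The paper is organized as follows. Section \ref{sec:upper} gives the upper bound. Section \ref{sec:interp} gives an interpolation lemma for the class \eqref{class}. In Section \ref{sec:lower} we prove \eqref{main}, and we deduce a weaker separation for values of $\kappa$ below the range \eqref{range}. Section \ref{sec:quad} treats quadratic functions. Section \ref{sec:tensor} applies the results on quadratic functions to tensor scaling.

\section{The convergence of the group rule}\label{sec:upper}
Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. The following estimate is standard. A version with the full gradient is used for the cyclic order in \cite{HWRL17}.

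\begin{lemma}\label{change}
Assume \eqref{class}, and let $\y$ be obtained from $\x$ by minimizing $f$ over one block. Then for every $j\in[d]$
\[
\|\nabla_jf(\x)-\nabla_jf(\y)\|^2\le2\beta(f(\x)-f(\y)).
\]
\end{lemma}
\begin{proof}
The convex function $\phi(\z)=f(\z)-\nabla f(\y)^\top\z$ is minimal at $\y$. A gradient step from $\x$ in block $j$, with step size $1/\beta$, decreases $\phi$ by at least $\|\nabla_j\phi(\x)\|^2/(2\beta)$. So this quantity is at most $\phi(\x)-\phi(\y)$. The points $\x$ and $\y$ differ only in a block where $\nabla f(\y)$ vanishes. Hence $\phi(\x)-\phi(\y)=f(\x)-f(\y)$.
\end{proof}

Let $q\in[d]$ and $r=\lceil d/q\rceil$. Partition $[d]$ into $r$ groups of size at most $q$. The \emph{group rule} visits the groups cyclically. At each step it inspects one group and selects in it a block with the largest $\|\nabla_jf(\x_t)\|$. For $q=1$ this is the cyclic order, and for $q=d$ it is the greedy rule. It does not select a block twice in a row before reaching $\x^\star$.

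\begin{theorem}\label{upper}
For $f\in\cF(\kappa)$ and all $t\ge0$ the group rule satisfies
\[
f(\x_{t+r})-f^\star\le\Big(1-\frac1{dr\kappa}\Big)(f(\x_t)-f^\star).
\]
Hence it reaches accuracy $\varepsilon$ in $O(d^3q^{-2}\kappa\log(1/\varepsilon))$ steps.
\end{theorem}
\begin{proof}
Put $p_s=f(\x_s)-f(\x_{s+1})$. Each block $j$ is inspected at some step $s\in[t,t+r)$. As $\nabla_{j_s}f(\x_{s+1})=\0$, Lemma \ref{change} gives
\[
\|\nabla_jf(\x_s)\|\le\|\nabla_{j_s}f(\x_s)\|\le\sqrt{2\beta p_s}.
\]
Apply the lemma also to the steps $t,\ldots,s-1$ to get
\[
\|\nabla_jf(\x_t)\|^2\le\Big(\sum_{i=t}^{s}\sqrt{2\beta p_i}\Big)^2\le2\beta r\,(f(\x_t)-f(\x_{t+r})).
\]
Sum over $j$ and use $\|\nabla f(\x_t)\|^2\ge2\alpha(f(\x_t)-f^\star)$.
\end{proof}

\section{Interpolation by block smooth convex functions}\label{sec:interp}
Interpolation by convex functions with a Lipschitz gradient is characterized in \cite{THG17}. The construction of an interpolant as a convex envelope of quadratic functions is taken from \cite{ALM18}. We need to bound only the diagonal blocks of the Hessian, and so we let the quadratic form depend on the point.

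For $\g\in\R^n$ let $\|\g\|_*$ be the largest Euclidean norm of a block of $\g$. Given finitely many triples $(\z_k,\g_k,f_k)\in\R^n\times\R^n\times\R$, put
\[
D(k,l)=f_k-f_l-\g_l^\top(\z_k-\z_l).
\]

\begin{lemma}\label{interp}
Let $0<\alpha\le b$ and let the points $\z_k$ be distinct. Assume that for each $k$ the inequality
\begin{equation}\label{ordinary}
D(k,l)\ge2\alpha\|\z_k-\z_l\|^2+\|\g_k-\g_l\|^2/b
\end{equation}
holds for all $l\ne k$ with at most one exception, and that the exceptional $l$ satisfies
\begin{equation}\label{exceptional}
D(k,l)\ge2\alpha\|\z_k-\z_l\|^2+\|\g_k-\g_l\|_*^2/b.
\end{equation}
Then there is $f\in\rC^\infty(\R^n)$ which satisfies \eqref{class} with $\beta=3b$, such that $f(\z_k)=f_k$ and $\nabla f(\z_k)=\g_k$ for all $k$.
\end{lemma}
\begin{proof}
If $k$ has an exception $l$, then $\g_k\ne\g_l$ and we put $\bv_k=(\g_k-\g_l)/\|\g_k-\g_l\|_*$. Otherwise put $\bv_k=\0$. Let $Q_k=b(I+\bv_k\bv_k^\top)$. The diagonal blocks of $Q_k$ are at most $2bI$. Moreover $Q_k^{-1}\preceq I/b$ and $\bv_k^\top Q_k^{-1}\bv_k\le1/b$. Hence for all $l\ne k$
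\begin{equation}\label{withQ}
D(k,l)\ge2\alpha\|\z_k-\z_l\|^2+(\g_k-\g_l)^\top Q_k^{-1}(\g_k-\g_l).
\end{equation}
Define $\hat\g_k=\g_k-\alpha\z_k$ and
\begin{align*}
L_k(\x)&=f_k-\tfrac\alpha2\|\z_k\|^2+\hat\g_k^\top(\x-\z_k),\\
U_{k,\y}(\x)&=L_k(\x)+\tfrac12(\x-\y)^\top Q_k(\x-\y).
\end{align*}
The minimum of $U_{k,\y}-L_l$ over $\R^n$ is
\[
L_k(\y)-L_l(\y)-\tfrac12(\hat\g_k-\hat\g_l)^\top Q_k^{-1}(\hat\g_k-\hat\g_l).
\]
We have $L_k(\z_k)-L_l(\z_k)=D(k,l)-\frac\alpha2\|\z_k-\z_l\|^2$. Since $\alpha\le b$, the subtracted quadratic term is at most
\[
(\g_k-\g_l)^\top Q_k^{-1}(\g_k-\g_l)+\alpha\|\z_k-\z_l\|^2.
\]
By \eqref{withQ} the minimum is positive for $\y=\z_k$ and $l\ne k$. So there is $\xi>0$ such that every function in the family
\[
\mathcal U=\{U_{k,\y}:\ \|\y-\z_k\|\le\xi\}
\]
lies above every $L_l$.

Let $h(\x)$ be the infimum of $\sum_i\lambda_iU_i(\y_i)$ over all finite convex combinations $\x=\sum_i\lambda_i\y_i$ and all $U_i\in\mathcal U$. The function $h$ is convex, and $L_l\le h\le U$ for all $l$ and all $U\in\mathcal U$. As $U_{k,\y}(\y)=L_k(\y)$, we get $h=L_k$ on the ball of radius $\xi$ about $\z_k$. If $\bv$ is supported in one block, every $U\in\mathcal U$ satisfies
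\[
U(\x+\bv)+U(\x-\bv)-2U(\x)\le2b\|\bv\|^2.
\]
Shifting all $\y_i$ by $\pm\bv$ shows that $h$ satisfies the same inequality.

Let $\tilde h$ be the convolution of $h$ with a smooth even probability density supported in the ball of radius $\xi/2$. Then $\tilde h$ is smooth and convex, $H_{jj}(\tilde h)\preceq2bI$, and $\tilde h=L_k$ near $\z_k$. Take $f(\x)=\tilde h(\x)+\frac\alpha2\|\x\|^2$.
\end{proof}

\section{The lower bound for deterministic rules}\label{sec:lower}
Assume \eqref{range} with $C_0=52^2\cdot10^7\cdot1144^4$, and put
\begin{equation}\label{param}
\begin{gathered}
\delta=\frac{10^7}{d^3\kappa},\qquad \alpha=\frac d{48},\qquad b=\frac{6\cdot10^4}{d^2\delta},\\
K=\sqrt{d\delta},\qquad \eta=12d^5\delta,\qquad \vartheta=26d^{13/2}\sqrt\delta.
\end{gathered}
\end{equation}
Then $(2\vartheta)^2=52^2\cdot10^7d^{10}/\kappa$, so \eqref{range} gives
\begin{equation}\label{thetasmall}
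(2\vartheta)^{-(m-4)/2}\ge1144\,d^9.
\end{equation}
In particular $d^{13}\delta\le52^{-2}$. Together with \eqref{param} this yields
\begin{equation}\label{small}
3\eta\le K\le\tfrac1{10},\quad 52d^7\delta\le1,\quad 6d^5\le d^{5/2}/\sqrt\delta,\quad \alpha\le b,\quad 3b\le\kappa\alpha.
\end{equation}

We first choose the labels. A maximal $\sqrt{2\vartheta}$-separated subset of the unit ball of $\R^{m-2}$ has $M\ge(2\vartheta)^{-(m-2)/2}$ points, by comparison of volumes. By \eqref{thetasmall}, $M\ge22d^{5/2}/\sqrt\delta$. Lift these points to the upper unit hemisphere of $\R^{m-1}$ and list them periodically. We obtain unit vectors $\ba_0,\ba_1,\ldots$ such that
\begin{equation}\label{labels}
\ba_k^\top\ba_l\le1-\vartheta\qquad\text{if }\ 0<|k-l|<22d^{5/2}/\sqrt\delta.
\end{equation}

Fix a deterministic rule and $N\in\N$. We now describe an adversary who answers the rule for $N$ steps. The function $f$ is constructed afterwards.

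The adversary passes through \emph{states} $k=0,1,2,\ldots$. State $k\ge1$ is reached from state $k-1$ by moving one block $w_k$. Let $\tau(k,j)$ be the largest $i\in[k]$ with $w_i=j$, and let $\tau(k,j)=0$ if there is none. Each state has an integer \emph{clock} $T_k$, where $0=T_0<T_1<\cdots$, and a scale $\rho_k=e^{-\delta T_k}$. The \emph{age} of block $j$ in state $k$ is $T_k-T_{\tau(k,j)}$. Each state also has a nonempty set $J_k\subseteq[d]$ and a probability vector $\pi_k\in\R^d$ supported in $J_k$. The value $f_k$ of state $k$, and the blocks of its point $\z_k$ and of its gradient $\g_k$, are
\begin{equation}\label{data}
\begin{gathered}
f_k=\tfrac12d^2\rho_k^2,\qquad \z_{k,j}=\rho_{\tau(k,j)}\,\big(1,\ K\ba_{\tau(k,j)}\big),\\
\g_{k,j}=\begin{cases}\rho_k\,\big(d^2\pi_{k,j},\ \ba_{\tau(k,j)}\big)&\text{if } j\in J_k,\\ \0&\text{if }j\notin J_k.\end{cases}
\end{gathered}
\end{equation}
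After a translation we may assume that $\x_0=\z_0$. In state $k$ the adversary reports $\z_k$ and $f_k$, and answers an inspection of block $j$ by $\g_{k,j}$. If the rule selects a block outside $J_k$, the state does not change. If it selects a block in $J_k$, that block becomes $w_{k+1}$ and the adversary passes to state $k+1$.

It remains to specify $J_k$, $T_k$ and $\pi_k$. There are two kinds of states. State $0$ is \emph{active} and $J_0=[d]$. Let $k\ge1$.
\begin{itemize}
\item Suppose that some block other than $w_k$ has age at least $4d^5$ in state $k-1$. Then state $k$ is \emph{waiting}. Let $o_k$ be an oldest such block, and put $J_k=\{o_k\}$. This determines $\pi_k$.
\item Otherwise state $k$ is \emph{active}, and $J_k=[d]\setminus\{w_k\}$.
\end{itemize}
In both cases $w_k\notin J_k$. As the rule does not select a block twice in a row, an active state lasts for one step. Let $n_k$ be the number of blocks inspected in that step. For a waiting state put $n_k=d$. Define
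\begin{equation}\label{clock}
T_k-T_{k-1}=\begin{cases}n_{k-1}^2&\text{if the states $k-1$ and $k$ are both active},\\ d^4&\text{otherwise.}\end{cases}
\end{equation}

Finally we define $\pi_k$ for active states. If $k$ is active, let $Z_k$ consist of the first $\lfloor d/4\rfloor$ blocks inspected in state $k$, or all of them if there are fewer, together with $w_k$ if $k\ge1$. If $k$ is waiting, let $Z_k=\emptyset$. Put $\theta_k=n_0+\cdots+n_{k-1}$. For active $k$ let
\begin{equation}\label{weights}
u_{k,j}=\min\Big(\frac d8,\ \min_{l:\,j\in Z_l}|\theta_l-\theta_k|\Big),\qquad \pi_{k,j}=\frac{u_{k,j}}{\sum_{i=1}^d u_{k,i}}.
\end{equation}
Here $l$ runs over all states reached in the $N$ steps, including those after $k$, and an empty minimum is $\infty$. Note that $u_{k,j}=0$ for $j\in Z_k$, so that $\pi_k$ is supported in $J_k$.

\begin{lemma}\label{weightlem}
The vectors $\pi_k$ are well defined, and every answer of the adversary is determined by the questions asked up to that moment. If the states $k-1$ and $k$ are active, then
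\begin{equation}\label{slow}
d^2|\pi_{k,j}-\pi_{k-1,j}|\le160\,n_{k-1}\qquad(j\in[d]).
\end{equation}
\end{lemma}
\begin{proof}
Let $k$ be active. The states $l$ with $|\theta_l-\theta_k|<d/8$ form an interval $[l_1,l_2]$, and $\sum_{l_1\le l<l_2}n_l<d/4$. The block $w_{l+1}$ is inspected in state $l$. Hence the union of $Z_{l_1},\ldots,Z_{l_2}$ contains only $w_{l_1}$, blocks inspected in the states $l_1,\ldots,l_2-1$, and at most $\lfloor d/4\rfloor$ further blocks. Its size is at most $1+2\lfloor d/4\rfloor\le3d/4$. Every other block has $u_{k,j}=d/8$. So $\sum_ju_{k,j}\ge d^2/32$, whatever the rule does later.

If $k-1$ is also active, then $|u_{k,j}-u_{k-1,j}|\le\theta_k-\theta_{k-1}=n_{k-1}$ for all $j$. Therefore
\[
|\pi_{k,j}-\pi_{k-1,j}|\le\frac{32}{d^2}\,n_{k-1}+\frac d8\Big(\frac{32}{d^2}\Big)^2d\,n_{k-1}=\frac{160\,n_{k-1}}{d^2}.
\]

In \eqref{data}, only the vectors $\pi_k$ of active states can depend on later questions. For the first $\lfloor d/4\rfloor$ blocks inspected in such a state we have $\pi_{k,j}=0$. Suppose that one more block is inspected. Then $Z_k$ is already complete and $n_k>d/4$. So $\theta_l-\theta_k>d/4$ for all $l>k$, and the later states have no effect on $u_{k,j}$. Thus the whole vector $\pi_k$ is known at that moment.
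\end{proof}

The next lemma shows that the waiting states keep all ages bounded, and that they at most double the clock.

\begin{lemma}\label{agelem}
For all $k$ and $j$
\begin{equation}\label{age}
T_k-T_{\tau(k,j)}\le6d^5,\qquad \rho_k\le\rho_{\tau(k,j)}\le(1+\eta)\rho_k.
\end{equation}
If the adversary is in state $k$ after $t$ steps, then $T_k\le2\sum_{s<t}q_s^2$.
\end{lemma}
\begin{proof}
Let $l<l'$ be waiting states with $o_l=o_{l'}$. Then $w_{l+1}=o_l$, and $l'\ne l+1$ because $o_{l'}\ne w_{l'}$. Hence
\begin{equation}\label{moved}
\tau(l'-1,o_{l'})>l.
\end{equation}

Suppose that block $j$ has age at least $4d^5$ in state $k$. Let $k_0$ be the first state after $\tau(k,j)$ in which its age is at least $4d^5$. Every increment in \eqref{clock} is at most $d^4$, so the age of $j$ in state $k_0$ is at most $4d^5+d^4$. Each state $l\in(k_0,k]$ is waiting, and the choice of $o_l$ gives $\tau(l-1,o_l)\le\tau(k,j)<k_0$. By \eqref{moved} these blocks $o_l$ are distinct, so $k-k_0\le d$. Thus the age of $j$ in state $k$ is at most $4d^5+(d+1)d^4\le6d^5$. As $e^{6d^5\delta}\le1+\eta$, we obtain \eqref{age}.

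Every waiting state $l$ has $T_l\ge4d^5$. By \eqref{moved}, the clocks of two waiting states with the same block $o_l$ differ by at least $4d^5$. So there are at most $d\,T_k/(4d^5)$ waiting states up to $k$. Each of them affects at most two increments in \eqref{clock}. Therefore
\[
T_k\le\sum_{s<t}q_s^2+2d^4\cdot\frac{T_k}{4d^4},
\]
which proves the last claim.
\end{proof}

Add to the triples \eqref{data} the triple $(\z_\star,\g_\star,f_\star)=(\0,\0,0)$, and put $\rho_\star=0$. All the points are distinct, because the smallest first coordinate of a block of $\z_k$ is $\rho_k$.

\begin{lemma}\label{verify}
These triples satisfy the assumptions of Lemma \ref{interp}. The only possible exception for $k$ is $l=k+1$.
\end{lemma}
\begin{proof}
Let $k\ne l$, and put
\[
\mu=|\rho_k-\rho_l|,\qquad P=\rho_k\rho_l,\qquad R=\rho_k^2+\rho_l^2=\mu^2+2P.
\]
Let $\be\in\R^n$ be the vector whose blocks all equal $(1,\0)$. By \eqref{age} and \eqref{small}, $\|\z_k-\rho_k\be\|^2\le2dK^2\rho_k^2$. Hence $\|\z_k-\z_l\|^2\le3(d\mu^2+2dK^2R)$. Also $\|\g_k\|^2\le(d^4+d)\rho_k^2\le2d^4\rho_k^2$. Therefore
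\begin{equation}\label{rhs}
2\alpha\|\z_k-\z_l\|^2\le\frac{d^2\mu^2}8+\frac{d^3\delta R}4,\qquad
\frac{\|\g_k-\g_l\|^2}b\le\frac{4d^4R}{b}=\frac{d^6\delta R}{15000}.
\end{equation}

We have $D(k,\star)=d^2\rho_k^2/2$ and $D(\star,l)=\g_l^\top\z_l-f_l\ge d^2\rho_l^2/2$. For these pairs $R=\mu^2$, so \eqref{ordinary} follows from \eqref{rhs} and \eqref{small}.

From now on $k$ and $l$ are states. Put
\[
\sigma=\sum_{j\in J_l}\big(1-\ba_{\tau(k,j)}^\top\ba_{\tau(l,j)}\big).
\]
All terms of this sum are nonnegative. By \eqref{age}, $\rho_{\tau(k,j)}-\rho_{\tau(l,j)}\le\rho_k-\rho_l+\eta\rho_k$ and $\rho_{\tau(k,j)}\ge\rho_k$. As $\pi_l$ is a probability vector, \eqref{data} gives
\[
\g_l^\top(\z_k-\z_l)\le d^2\rho_l(\rho_k-\rho_l+\eta\rho_k)+Kd\rho_l(\mu+\eta\rho_k)-K\sigma P.
\]
Now $f_k-f_l-d^2\rho_l(\rho_k-\rho_l)=d^2\mu^2/2$ and $Kd\rho_l\mu\le d^2\mu^2/4+K^2\rho_l^2$. Hence
\[
D(k,l)\ge\frac{d^2\mu^2}4+K\sigma P-(K^2+d^2\eta)R.
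\]
The coefficients of $R$ here and in \eqref{rhs} add up to
\[
\delta\,(d+12d^7+d^3/4+d^6/15000)\le13d^7\delta\le d^2/16.
\]
So the left side of \eqref{ordinary} minus its right side is at least
\begin{equation}\label{slack}
\frac{d^2\mu^2}{16}+(K\sigma-26d^7\delta)P.
\end{equation}
We distinguish three cases.

\smallskip
\emph{Case 1: $|T_k-T_l|\ge21d^{5/2}/\sqrt\delta$.} Then
\[
\mu^2/P=4\sinh^2(\delta(T_k-T_l)/2)\ge\delta^2(T_k-T_l)^2\ge441d^5\delta,
\]
and \eqref{slack} is nonnegative.

\smallskip
\emph{Case 2: $|T_k-T_l|<21d^{5/2}/\sqrt\delta$, and $\tau(k,j)\ne\tau(l,j)$ for some $j\in J_l$.} By \eqref{age} and \eqref{small},
\[
|\tau(k,j)-\tau(l,j)|\le|T_{\tau(k,j)}-T_{\tau(l,j)}|\le|T_k-T_l|+6d^5<22d^{5/2}/\sqrt\delta.
\]
So $\sigma\ge\vartheta$ by \eqref{labels}. As $K\vartheta=26d^7\delta$, again \eqref{slack} is nonnegative.

\smallskip
\emph{Case 3: $\tau(k,j)=\tau(l,j)$ for all $j\in J_l$.} Then $k<l$, since the block that moves on leaving state $l$ belongs to $J_l$. Moreover $\g_l^\top(\z_k-\z_l)=0$, so
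\begin{equation}\label{drop}
D(k,l)=f_k-f_l\ge f_{l-1}-f_l\ge d^2\delta\,(T_l-T_{l-1})\,\rho_l^2.
\end{equation}
For $j\in J_l$ we have $\tau(l,j)\le k$, so \eqref{age} gives $\rho_k\le(1+\eta)\rho_l$. Thus all the scales that occur in $\z_k$ and $\z_l$ lie in $[\rho_l,(1+\eta)^2\rho_l]$. In each block of $\z_k-\z_l$ the first coordinate has modulus at most $3\eta\rho_l\le K\rho_l$, and the remaining part has norm at most $3K\rho_l$. Hence
\begin{equation}\label{oneblock}
2\alpha\|\z_{k,j}-\z_{l,j}\|^2\le20\alpha K^2\rho_l^2\le d^2\delta\rho_l^2/2\qquad(j\in[d]).
\end{equation}

Suppose first that $l$ or $l-1$ is waiting. Then $D(k,l)\ge d^6\delta\rho_l^2$ by \eqref{drop}. Use \eqref{oneblock}, the second inequality of \eqref{rhs}, and $R\le3\rho_l^2$. They show that each term on the right of \eqref{ordinary} is at most $D(k,l)/2$.

Suppose now that $l$ and $l-1$ are active. Then $k=l-1$. Indeed, otherwise $j=w_{l-1}$ would be a block in $J_l$ with $\tau(l,j)=l-1>k$. So $D(k,l)\ge d^2\delta n_k^2\rho_l^2$, and $\z_k$ and $\z_l$ differ in one block only. By \eqref{oneblock} the first term on the right of \eqref{exceptional} is at most $D(k,l)/2$. By \eqref{slow} and \eqref{small},
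\begin{align*}
\|\g_k-\g_l\|_*&\le\rho_l\,\|\g_k/\rho_k-\g_l/\rho_l\|_*+\mu\,\|\g_k/\rho_k\|\\
&\le(160n_k+2+2d^2\eta)\rho_l\le163\,n_k\rho_l.
\end{align*}
As $163^2/b\le d^2\delta/2$, the second term is also at most $D(k,l)/2$. This proves \eqref{exceptional}.
\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $C_0,C_1$ such that the following holds under the assumption \eqref{range}. For every deterministic rule, every $\x_0\in\R^n$ and every $N\in\N$ there is $f\in\cF(\kappa)\cap\rC^\infty(\R^n)$ for which \eqref{main} holds.
\end{theorem}
\begin{proof}
By Lemma \ref{weightlem} the adversary can answer the rule for $N$ steps. By Lemmas \ref{interp} and \ref{verify} the resulting triples are interpolated by a smooth function $f$. It belongs to $\cF(\kappa)$, since $3b\le\kappa\alpha$. The triple indexed by $\star$ shows that $f^\star=0$.

We claim that the run of the rule on $f$ coincides with its run against the adversary. Assume that the two runs agree up to a step at which the current point is $\z_k$. The value and the inspected gradients of $f$ are those given by the adversary, so the rule selects the same block $j$ in both runs. If $j\notin J_k$, then $\nabla_jf(\z_k)=\0$ and the point does not move. If $j\in J_k$, then $\z_{k+1}$ differs from $\z_k$ only in block $j$, and $\nabla_jf(\z_{k+1})=\0$ because $j=w_{k+1}\notin J_{k+1}$. By strict convexity $\z_{k+1}$ is the partial minimum point. This proves the claim.

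If $\x_t=\z_k$, then Lemma \ref{agelem} gives
\[
\frac{f(\x_t)-f^\star}{f(\x_0)-f^\star}=e^{-2\delta T_k}\ge\exp\Big(-4\delta\sum_{s<t}q_s^2\Big).
\]
This is \eqref{main} with $C_1=4\cdot10^7$.
\end{proof}

\begin{corollary}\label{optimal}
Assume \eqref{range}, and consider the worst case over $\cF(\kappa)$ of the cost of reaching accuracy $\varepsilon$. The following hold with absolute implied constants.
\begin{enumerate}
\item Let $q\in[d]$. Among deterministic rules with $q_t\le q$ for all $t$, the least number of steps is $\Theta(d^3q^{-2}\kappa\log(1/\varepsilon))$. In particular, every order fixed in advance needs $\Omega(d^3\kappa\log(1/\varepsilon))$ steps.
\item Every deterministic rule needs $\Omega(d\kappa\log(1/\varepsilon))$ steps and $\Omega(d^2\kappa\log(1/\varepsilon))$ inspections. The greedy rule attains both bounds.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $X=d^3\kappa\log(1/\varepsilon)/C_1$, and apply Theorem \ref{lower} with $N\ge X$. If $\x_t$ has accuracy $\varepsilon$, then $\sum_{s<t}q_s^2\ge X$. This follows from \eqref{main} if $t\le N$, and from $q_s\ge1$ if $t>N$. The sum is at most $t\max_sq_s^2$, and it is at most $d\sum_{s<t}q_s$. This gives the lower bounds. The upper bounds follow from Theorem \ref{upper}.
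\end{proof}

The rate in \cite{Fri19} is stated in terms of the ratio $\kappa'$ of the bounds on the eigenvalues of the whole Hessian. A function that satisfies \eqref{class} has $H(f)\preceq d\beta I$. So we may apply Corollary \ref{optimal} with $\kappa=\kappa'/d$, provided that \eqref{range} holds. In these terms every fixed order needs $\Omega(d^2\kappa'\log(1/\varepsilon))$ steps, against the bound $O(d\kappa'\log(1/\varepsilon))$ of \cite{Fri19}.

Blind rules are slower than the greedy rule also when $\kappa$ is large but not large compared with $d$.

\begin{corollary}\label{allkappa}
Let $m_1=\cdots=m_d\ge40$ and $\kappa\ge2^{11}C_0$. In the worst case over $\cF(\kappa)$, every blind deterministic rule needs
\[
\Omega\big(d\kappa\,\min(d^2,\kappa^{2/11})\log(1/\varepsilon)\big)
\]
steps to reach accuracy $\varepsilon$.
\end{corollary}
\begin{proof}
Let $d'=\min(d,\lfloor(\kappa/C_0)^{1/11}\rfloor)\ge2$ and $r=\lfloor d/d'\rfloor$. Then \eqref{range} holds with $d'$ in place of $d$. Form $r$ disjoint groups of $d'$ blocks. Run a separate adversary in each group, and report the sum of their values. If the rule selects the block that moved last in its group, or a block in no group, report a zero gradient and do not move.

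After $N$ steps interpolate in each group as in Theorem \ref{lower}. Let $f$ be the sum of these $r$ functions and of $\frac\alpha2$ times the squared distance from the starting point in the remaining blocks, where $\alpha=d'/48$. Then $f\in\cF(\kappa)$, and $f$ reproduces the run. Suppose that group $i$ receives $t_i$ of the first $t\le N$ steps. By the convexity of the exponential function,
\[
\frac{f(\x_t)-f^\star}{f(\x_0)-f^\star}\ge\frac1r\sum_{i=1}^r\exp\Big(-\frac{C_1t_i}{d'^3\kappa}\Big)\ge\exp\Big(-\frac{C_1t}{rd'^3\kappa}\Big).
\]
Since $rd'\ge d/2$ and $N$ is arbitrary, the corollary follows.
\end{proof}

\section{Fixed orders for quadratic functions}\label{sec:quad}
In this section the block sizes are arbitrary and $f\in\cF(\kappa)$ is a polynomial of degree $2$. Partial minimization commutes with invertible linear changes of variables inside the blocks. So we may assume that the Hessian $A$ has identity diagonal blocks, and then $A\succeq I/\kappa$.

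Let $\cA$ be the set of all positive semidefinite $n\times n$ matrices with identity diagonal blocks, and let $E_j$ be the coordinate projection on block $j$. For $A\in\cA$ put $B=A^{1/2}$. Then $\|BE_j\|=1$, and $P_j=BE_jB$ is an orthogonal projection. Also $\sum_jP_j=A$, so $\|B\|\le\sqrt d$. Minimization over block $j$ replaces the gradient $\g$ by $(I-AE_j)\g$, and it decreases $f$ by $\|E_j\g\|^2/2$.

\begin{lemma}\label{word}
There is a sequence $j_0,\ldots,j_{W-1}$ of length $W=O(dn^2\log n)$, which contains every element of $[d]$ and has the following property. For all $A\in\cA$ and $\g_0\in\R^n$, the vectors $\g_{t+1}=(I-AE_{j_t})\g_t$ satisfy
\begin{equation}\label{wordineq}
\sum_{t<W}\|E_{j_t}\g_t\|^2\ge\frac W{4d}\,\min_{t<W}\|\g_t\|^2.
\end{equation}
\end{lemma}
\begin{proof}
We first bound the sensitivity of $\g_t$ to the data, for any sequence of length $W$. We have $\g_t=\g_0+B\br_t$, where $\br_0=\0$ and
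\[
\br_{t+1}=(I-P_{j_t})\br_t-BE_{j_t}\g_0.
\]
Hence $\|\br_t\|\le t\|\g_0\|$. So every product of at most $W$ matrices $I-AE_j$ has norm at most $\Lambda=2dW$. Let $(A,\g_0)$ and $(A',\g_0')$ consist of matrices in $\cA$ and unit vectors, with $\|A-A'\|\le\xi$ and $\|\g_0-\g'_0\|\le\xi$. Replacing one factor at a time gives
\begin{equation}\label{lip}
\|\g_t-\g_t'\|\le2W\Lambda^2\xi\qquad(t\le W).
\end{equation}
Take $\xi=1/(32dW^2\Lambda^2)$. The set of all such pairs has a $\xi$-net, in the above sense, with $\exp(O(n^2\log(nW)))$ elements.

Choose the $j_t$ independently and uniformly from $[d]$. For a pair $(A',\g_0')$ in the net put $\nu_t'=\|E_{j_t}\g_t'\|^2/\|\g_t'\|^2$, or $\nu'_t=1/d$ if $\g_t'=\0$. Then $\nu_t'\in[0,1]$, and its mean given $j_0,\ldots,j_{t-1}$ is $1/d$. By convexity the conditional mean of $e^{-\nu_t'}$ is at most $1-(1-e^{-1})/d$. Markov's inequality gives
\[
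\Pr\Big(\sum_{t<W}\nu_t'\le\frac W{2d}\Big)\le\exp\Big(\frac W{2d}-\frac{(1-e^{-1})W}d\Big)\le e^{-W/(8d)}.
\]
The probability that some block is missing is at most $de^{-W/d}$. Let $W=\lceil Cdn^2\log n\rceil$ with a large absolute constant $C$. By the union bound there is a sequence which contains every block and has $\sum_t\nu_t'\ge W/(2d)$ for every pair in the net.

We check \eqref{wordineq} for this sequence. We may assume that $\|\g_0\|=1$. Let $\Gamma$ be the left side of \eqref{wordineq}, and let $\gamma=\min_{t<W}\|\g_t\|$. Step $t$ changes each $E_j\g_t$ by at most $\|E_{j_t}\g_t\|$ in norm, and it makes $E_{j_t}\g_{t+1}=\0$. As every block occurs, $\|E_j\g_0\|\le\sqrt{W\Gamma}$ for all $j$. So $\Gamma\ge1/(dW)$, which proves \eqref{wordineq} if $\gamma\le1/W$.

Let $\gamma>1/W$. Put $\nu_t=\|E_{j_t}\g_t\|^2/\|\g_t\|^2$, and take a pair in the net within $\xi$ of $(A,\g_0)$. By \eqref{lip}, for $t<W$ we have $\g_t'\ne\0$ and
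\[
|\nu_t-\nu_t'|\le\frac{4\|\g_t-\g_t'\|}{\|\g_t\|}\le\frac1{4d}.
\]
Hence $\Gamma\ge\gamma^2\sum_t\nu_t\ge\gamma^2W/(4d)$.
\end{proof}

\begin{theorem}\label{universal}
For any block sizes $m_1,\ldots,m_d$ there is a periodic order, with period $W=O(dn^2\log n)$, such that for every $\kappa$, every quadratic $f\in\cF(\kappa)$ and every $\x_0$
\[
f(\x_W)-f^\star\le\Big(1+\frac W{4d\kappa}\Big)^{-1}(f(\x_0)-f^\star).
\]
This order reaches accuracy $\varepsilon$ in $O((d\kappa+dn^2\log n)\log(1/\varepsilon))$ steps.
\end{theorem}
\begin{proof}
Repeat the sequence of Lemma \ref{word}. The left side of \eqref{wordineq} equals $2(f(\x_0)-f(\x_W))$. For $t<W$ we have
\[
\|\g_t\|^2\ge\frac2\kappa(f(\x_t)-f^\star)\ge\frac2\kappa(f(\x_W)-f^\star).
\]
This proves the inequality. The number of steps follows from $\log(1+x)\ge x/(1+x)$.
\end{proof}

There is also an explicit order, depending only on $d$, which gains a factor $d$ over the worst case of the cyclic order when $\kappa\ge d^4$. Let $p$ be a prime with $d\le p\le2d$. For each of the $p(p-1)$ pairs of residues $a\ne0$ and $c$ modulo $p$, perform the \emph{sweep} which visits the blocks $at+c$ for $t=1,\ldots,p$. Residues are represented in $[p]$, and those greater than $d$ are skipped. These sweeps, in any order, form one period.

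\begin{theorem}\label{explicit}
For every quadratic $f\in\cF(\kappa)$, one period of this order multiplies $f-f^\star$ by at most $1-\frac12(\kappa/p+p^3)^{-1}$. Hence it reaches accuracy $\varepsilon$ in $O((d^2\kappa+d^6)\log(1/\varepsilon))$ steps, for all block sizes.
\end{theorem}
\begin{proof}
Let $\br=B(\x-\x^\star)$. Then $f-f^\star=\|\br\|^2/2$, and a step in block $j$ replaces $\br$ by $(I-P_j)\br$. Put $P_j=0$ for $d<j\le p$, and count the skipped steps as steps. Let $\bv_{\omega,t}$ be the change of $\br$ at step $t$ of sweep $\omega$. By the Pythagorean theorem, $\Gamma=\sum_{\omega,t}\|\bv_{\omega,t}\|^2$ is the decrease of $\|\br\|^2$ over the period.

Let $\bar\br$ be the mean of the values of $\br$ after all the steps of the period. Let $\bar\br_j$ be the mean of its values after the steps in block $j$, so that $P_j\bar\br_j=\0$. Denote by $\omega(j)$ the position of $j$ in sweep $\omega$, and put $\phi_t=(p-t+1)/p$. Then
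\[
\bar\br_j-\bar\br=\sum_{\omega,t}G_{j,(\omega,t)}\bv_{\omega,t},\qquad G_{j,(\omega,t)}=\frac{1_{\{t\le\omega(j)\}}-\phi_t}{p(p-1)}.
\]
For $i\ne j$ and a uniformly chosen sweep, $(\omega(i),\omega(j))$ is a uniform pair of distinct positions. So the vector $(1_{\{t\le\omega(j)\}})_{j\in[p]}$ has mean $\phi_t\1$ and covariance matrix
\[
\phi_t(1-\phi_t)\frac p{p-1}\Big(I-\frac{\1\1^\top}p\Big)\preceq\frac I2,
\]
where $\1=(1,\ldots,1)^\top$. Summing over $t$ gives $GG^\top\preceq I/(2(p-1))\preceq I/p$. Hence
\[
\frac{\|\bar\br\|^2}\kappa\le\sum_j\|P_j\bar\br\|^2\le\sum_j\|\bar\br-\bar\br_j\|^2\le\frac\Gamma p.
\]
The initial vector $\br_0$ satisfies $\|\br_0-\bar\br\|^2\le p^3\Gamma$, by the Cauchy--Schwarz inequality. Therefore $\|\br_0\|^2\le2(\kappa/p+p^3)\Gamma$, which is the first claim. The second follows because a period contains $dp(p-1)$ minimizations.
\end{proof}

\section{Fixed orders for tensor scaling}\label{sec:tensor}
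The results of Section \ref{sec:quad} describe the behavior of any $\rC^2$ function near a nondegenerate minimum.

\begin{corollary}\label{local}
Let $f\in\rC^2(\R^n)$ have a positive definite Hessian everywhere and a minimum point $\x^\star$. Put
\[
\kappa^\star=\max_{j\in[d]}\|H_{jj}(f)(\x^\star)\|\cdot\|H(f)(\x^\star)^{-1}\|.
\]
For every $\x_0$ the iterates in the order of Theorem \ref{universal} converge to $\x^\star$, and
\[
\limsup_{k\to\infty}\,(f(\x_{kW})-f^\star)^{1/k}\le\Big(1+\frac W{4d\kappa^\star}\Big)^{-1}.
\]
The order of Theorem \ref{explicit} satisfies the same statement, with its own period and the factor $1-\frac12(\kappa^\star/p+p^3)^{-1}$.
\end{corollary}
\begin{proof}
The sublevel sets of $f$ are compact. By the implicit function theorem each partial minimization is a $\rC^1$ map. Let $\Phi$ be the composition of these maps over one period. An accumulation point $\y$ of the sequence $\Phi^k(\x_0)$ satisfies $f(\Phi(\y))=f(\y)$. So no step of the period moves $\y$. As every block occurs, $\nabla f(\y)=\0$. Hence the iterates converge to $\x^\star$.

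Let $Q(\bv)=\frac12\bv^\top H(f)(\x^\star)\bv$. The derivative of $\Phi$ at $\x^\star$ is the composition of the same partial minimizations for $Q$. Moreover $f(\x)-f^\star=(1+o(1))Q(\x-\x^\star)$ as $\x\to\x^\star$. Apply Theorem \ref{universal} or Theorem \ref{explicit} to $Q\in\cF(\kappa^\star)$.
\end{proof}

This explains why the function in Theorem \ref{lower} depends on $N$. The slow phase can be made to last until any prescribed accuracy. But in the order of Theorem \ref{universal} each single $\rC^2$ function eventually converges at the fast rate.

Now let $\cB=[b_{i_1,\ldots,i_d}]$ be a positive tensor of format $(m_1+1)\times\cdots\times(m_d+1)$, and let $\s_j\in\R^{m_j+1}$, $j\in[d]$, be positive probability vectors. Restrict the function
\[
f(\y_1,\ldots,\y_d)=\sum_{i_1,\ldots,i_d}b_{i_1,\ldots,i_d}\,e^{y_{1,i_1}+\cdots+y_{d,i_d}}
\]
to the product of the hyperplanes $\s_j^\top\y_j=0$. It is shown in \cite[Sections 3 and 4]{Fri19} that this restriction has a positive definite Hessian and a minimum point. It is also shown there that minimization over block $j$ is the Sinkhorn step which makes the slice sums in mode $j$ proportional to $\s_j$. So Corollary \ref{local} applies. For each format there is one periodic order of the modes, independent of $\cB$ and of the $\s_j$, whose local rate per step is at most $1-c/(d\kappa^\star)$ whenever $\kappa^\star\ge n^2\log n$. Here $c>0$ is an absolute constant. Up to this constant, it is the local rate guaranteed for the greedy rule.

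We close with two questions that our construction leaves open.

\begin{problem}
Does Theorem \ref{lower} hold for blocks of size $1$? Does the loss of a factor $d^2$ for every fixed order occur, away from the minimum, for the functions that come from tensor scaling?
\end{problem}

\end{document}
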